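\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Existence of Uniformly Convex Tensor Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dirac--Frenkel principle on a tensor product of Banach spaces requires an ambient norm, and its minimisation step is stable, uniformly in the rank, when this norm is uniformly convex. We determine which type and cotype exponents of the factors guarantee such a norm. Consider finitely many real superreflexive spaces, each of which, with at most one exception, has a type $p$ and a cotype $q$ with $1/p-1/q<1/2$. We construct a norm on their tensor product, lying up to constants between the injective and the projective norm, whose completion is uniformly convex and uniformly smooth. Both the strict inequality and the number of exceptions are sharp. If $1<p\le2\le q<\infty$ and $1/p-1/q\ge1/2$, there is a uniformly convex and uniformly smooth space $V$ of type $p$ and cotype $q$ such that $V\otimes V$, completed under any crossnorm, contains every $\ell_\infty^n$ almost isometrically. On this tensor square, no norm between the injective and the projective one makes the Dirac--Frenkel minimisation stable uniformly in the rank.
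\end{abstract}

\section{Introduction}

Dynamical low-rank methods replace a differential equation on a tensor space by an equation on a manifold of tensors of fixed rank. The Dirac--Frenkel principle selects the velocity of the reduced model as the tangent vector nearest to the given vector field. Falc\'o, Hackbusch and Nouy \cite{FHN} carried this principle from Hilbert to Banach spaces for the Tucker format, and later for tree-based formats \cite{FHN2}.

Let $V_\alpha$, $\alpha\in D=\{1,\dots,d\}$, be nonzero real Banach spaces and let $\mathbf V_D={}_a\bigotimes_{\alpha\in D}V_\alpha$ be their algebraic tensor product. We call a norm $\|\cdot\|_D$ on $\mathbf V_D$ \emph{admissible} if
\[
\Big\|\bigotimes_{\alpha\in D}v_\alpha\Big\|_D\le C\prod_{\alpha\in D}\|v_\alpha\|
\qquad\text{and}\qquad \|\cdot\|_\vee\le C\|\cdot\|_D ,
\]
where $\|\cdot\|_\vee$ is the injective norm. These are the conditions under which the fixed-rank manifolds are immersed in the completion \cite[Sect.~4]{FHN}. The variational principle asks for more. In \cite[Sect.~5]{FHN} the completion is assumed to be reflexive and strictly convex, and in places smooth. To control approximate minimisers and the duality mapping independently of the rank, one wants it to be uniformly convex and uniformly smooth.

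The question of how to choose the ambient norm is raised in \cite[Sect.~4]{FHN}. Here we ask whether a good choice exists: if the factors are uniformly convex, is there an admissible norm with a uniformly convex completion? Earlier work points in two directions.
\begin{enumerate}
\item[(a)] Additional structure gives a positive answer. If one of two factors is a subspace of $L^p$, $1<p<\infty$, the Bochner norm will do. Standard variants cover function lattices, and spaces obtained by complex interpolation with a Hilbert space (see \cite{P10} for this class).
\item[(b)] The canonical norms fail. Injective and projective products of infinite-dimensional spaces are never superreflexive \cite{RZ}, and projective products of Lebesgue spaces can even lose finite cotype \cite{BNR,Lp}. Pisier's space \cite{P83} has cotype $2$ while no admissible norm on its tensor square has finite cotype, but that space is not superreflexive.
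\end{enumerate}
We have not found the general question treated in the literature. In terms of type and cotype it has an exact answer.

\begin{theorem}\label{pos}
Let $V_1,\dots,V_d$ be superreflexive. Assume that for every $\alpha\in D$, with at most one exception, $V_\alpha$ has type $p_\alpha$ and cotype $q_\alpha$ with $1/p_\alpha-1/q_\alpha<1/2$. Then $\mathbf V_D$ carries an admissible norm whose completion is uniformly convex and uniformly smooth.
\end{theorem}

No lattice structure, interpolation structure or approximation property is assumed. The condition on the exponents holds, for instance, for every superreflexive space of type $2$ or of cotype $2$.

\begin{theorem}\label{neg}
Let $1<p\le2\le q<\infty$ and $1/p-1/q\ge1/2$. There is a separable, uniformly convex and uniformly smooth space $V$ of type $p$ and cotype $q$ with the following property. If $Z$ is a Banach space and $B:V\times V\to Z$ is a bounded bilinear map with $\inf_{\|x\|=1}\|B(x,x)\|>0$, then $Z$ has no finite cotype.

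In particular, if two of the factors $V_\alpha$ equal $V$, then the completion of $\mathbf V_D$ under any crossnorm, or any admissible norm, contains every $\ell_\infty^n$ almost isometrically.
\end{theorem}

The quantity $1/p-1/q$ is familiar from estimates of eigenvalues and Euclidean distances \cite{KRT}, and from their use in \cite{dlS}. The remaining sections have the following content.
\begin{itemize}
\item Sect.~\ref{s2} collects known results and prepares a version of Lewis' lemma.
\item Sect.~\ref{s3} proves Theorem~\ref{pos}. We measure a tensor by testing it, at every dyadic rank, against tensors of the dual spaces whose mass is evenly spread. An eigenvalue inequality describes the unit ball in the same terms. Superreflexivity then reduces to an interchange of limits for arrays of matrices.
\item Sect.~\ref{s4} proves Theorem~\ref{neg} by means of twisted sums built from random sign matrices.
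\item Sect.~\ref{s5} draws the consequences for the stability of the Dirac--Frenkel minimisation.
\end{itemize}

\section{Superreflexive spaces and Euclidean structures}\label{s2}

All spaces are real, $p'$ is the exponent conjugate to $p$, and $\varepsilon_i$ are independent random signs. Constants $C,c>0$ may change from line to line. A space has \emph{type} $p\le2$, respectively \emph{cotype} $q\ge2$, if all finite families satisfy
\[
\Big(\E\Big\|\sum\varepsilon_ix_i\Big\|^2\Big)^{1/2}\le C\Big(\sum\|x_i\|^p\Big)^{1/p},
\quad\text{respectively}\quad
\Big(\sum\|x_i\|^q\Big)^{1/q}\le C\Big(\E\Big\|\sum\varepsilon_ix_i\Big\|^2\Big)^{1/2}.
\]
Ultrapowers are taken along free ultrafilters on $\N$. A space is \emph{superreflexive} if its ultrapowers are reflexive. A bounded set is \emph{relatively super weakly compact} if its ultrapowers are relatively weakly compact. An operator is \emph{super weakly compact} if its ultrapowers are weakly compact; such operators form a norm-closed operator ideal. We use the following known results.

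\begin{proposition}\label{facts}
\begin{enumerate}
\item[(a)] $X$ is superreflexive if and only if it has an equivalent norm that is both uniformly convex and uniformly smooth \cite{Enflo,Asp}. Superreflexivity passes to subspaces and quotients, and uniform convexity passes from $X$ to $L^2(X)$.
\item[(b)] If $\|x+y\|^2+\|x-y\|^2\le c(\|x\|^2+\|y\|^2)$ on $X$ for some $c<4$, then $X$ is superreflexive \cite{James}.
\item[(c)] A space without finite cotype contains every $\ell_\infty^n$ almost isometrically \cite{MP}. If $X$ has type $p>1$ and cotype $q$, then $X^*$ has type $q'$ \cite{P82}; hence every quotient of $X$ has cotype $q$.
\item[(d)] A bounded set $W\subset\ell_\infty(S)$ is relatively weakly compact if and only if $\lim_i\lim_jw_i(s_j)=\lim_j\lim_iw_i(s_j)$ for all sequences in $W$ and $S$ for which these limits exist \cite{Gro}.
\item[(e)] The closed convex hull of a relatively super weakly compact set is relatively super weakly compact \cite{Tu}.
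\item[(f)] If $T:X\to Y$ is super weakly compact, so is $\mathrm{id}\otimes T:\ell_2(X)\to\ell_2(Y)$ \cite{B1}.
\end{enumerate}
\end{proposition}

For $u\in\cL(\ell_2^n,X)$ and $f\in\cL(\ell_2^{n'},X^*)$, let $f^*u$ be the matrix $(\langle fe_k,ue_l\rangle)_{k,l}$. We write $[u_1,\dots,u_m]$ for the operator $(h_i)\mapsto\sum u_ih_i$ on the orthogonal sum of the domains. The next notion is a slightly weakened form of one in \cite{KLW}.

\begin{definition}
A \emph{Euclidean structure} $\mu$ on $X$ is a family of norms on the spaces $\cL(\ell_2^n,X)$, $n\ge1$, which is the norm of $X$ for $n=1$ and satisfies $\mu(uS)\le\mu(u)\|S\|$ for all $S\in\cL(\ell_2^k,\ell_2^n)$. It has an \emph{upper $s$-estimate} if
\[
\mu([u_1,\dots,u_m])\le C\big(\textstyle\sum\mu(u_i)^s\big)^{1/s},
\]
and a \emph{lower $s$-estimate} if the reverse inequality holds with some constant $c>0$.
\end{definition}

A lower $\infty$-estimate always holds. The dual norms $\mu^*(f)=\sup\{\tr f^*u:\mu(u)\le1\}$ form a Euclidean structure on $X^*$, and $\mu^{**}=\mu$ if $X$ is reflexive. By H\"older's inequality and its converse, an upper (lower) $s$-estimate for $\mu$ gives a lower (upper) $s'$-estimate for $\mu^*$. The trace norm satisfies
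\begin{equation}\label{S1}
\|f^*u\|_{S_1}=\sup_{\|S\|\le1}\tr(f^*uS)\le\mu^*(f)\mu(u).
\end{equation}

\begin{example}\label{gauss}
Let $\ell(u)=(\E\|ug\|^2)^{1/2}$, where $g$ is a standard Gaussian vector. This is a Euclidean structure. If $X$ has type $p$ and cotype $q$, apply the defining inequalities to the independent symmetric vectors $u_ig_i$ and use Minkowski's inequality. This gives an upper $p$-estimate and a lower $q$-estimate for $\ell$. Each space $(\cL(\ell_2^n,X),\ell)$ embeds isometrically in $L^2(X)$.
\end{example}

For the exceptional factor in Theorem~\ref{pos} the Gaussian estimates are too weak. We improve them by interpolation with the operator norm. The convexity argument below is that of \cite{B2}.

\begin{lemma}\label{interp}
Let $Y$ be uniformly convex and $1<r<2$. Then $Y$ has a Euclidean structure $\mu$ with an upper $r$-estimate such that the spaces $(\cL(\ell_2^n,Y),\mu)$ are uniformly convex with a common modulus.
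\end{lemma}

\begin{proof}
Define $\theta\in(0,1)$ by $1/r=(1+\theta)/2$. For strongly measurable $w:\R\to\cL(\ell_2^n,Y)$ put
\[
N_0(w)^2=\int e^{2\theta s}\|w(s)\|^2\,ds,\qquad N_1(w)^2=\int e^{-2(1-\theta)s}\ell(w(s))^2\,ds .
\]
Since $\|\cdot\|\le\ell$, we have $\int\|w\|\le C(N_0(w)+N_1(w))$. Hence
\[
\mu(v)=\inf\Big\{\max(N_0(w),N_1(w)):\int w=v\Big\}
\]
is a norm, and $\mu(vS)\le\mu(v)\|S\|$. For $n=1$ it is a constant multiple of the norm of $Y$, by the Hahn--Banach theorem; we divide by this constant at the end. Translating $w$ by $h$ multiplies $N_0$ by $e^{\theta h}$ and $N_1$ by $e^{-(1-\theta)h}$. Therefore $\mu(\int w)\le N_0(w)^{1-\theta}N_1(w)^\theta$.

Let $\mu(v_i)<c_i$. After a translation, $v_i=\int w_i$ with $N_0(w_i)\le c_i^{r/2}$ and $N_1(w_i)\le c_i^r$. Then $w=[w_1,\dots,w_m]$ satisfies $N_0(w)\le(\sum c_i^r)^{1/2}$ and $N_1(w)\le\sum c_i^r$. This gives the upper $r$-estimate.

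Finally, let $\mu(v),\mu(v')<1$ and $\mu(v-v')\ge2\epsilon$. Represent $v,v'$ by $w,w'$ with $N_0,N_1\le1$. Then $\mu((v\pm v')/2)\le N_1((w\pm w')/2)^\theta$, so $N_1(w-w')\ge2\epsilon^{1/\theta}$. Now $N_1$ is the norm of a subspace of $L^2(Y)$. Thus $N_1((w+w')/2)\le1-\delta$, with $\delta>0$ depending only on $Y,\theta,\epsilon$, and $\mu((v+v')/2)\le(1-\delta)^\theta$.
\end{proof}

\begin{definition}
For $1\le s\le\infty$, let $\cU_n(\mu,s)$ be the set of $u\in\cL(\ell_2^n,X)$ such that $\mu(uP)\le(\rank P/n)^{1/s}$ for all nonzero orthogonal projections $P$.
\end{definition}

These sets are invariant under right multiplication by orthogonal matrices, and $\cU_1(\mu,s)$ is the unit ball of $X$. We now adapt Lewis' determinant argument \cite{Lewis}.

\begin{lemma}\label{lewis}
Assume that $\mu$ has a lower $s$-estimate and $\mu^*$ a lower $s_*$-estimate. There is $c>0$ such that, for every $n$ and every $n$-dimensional subspace $E\subset X$, there are $u\in\cU_n(\mu,s)$ with range $E$ and $f\in\cU_n(\mu^*,s_*)$ with $|\det f^*u|^{1/n}\ge c/n$.
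\end{lemma}

\begin{proof}
We claim that for every injective $w\in\cL(\ell_2^n,X)$ there is a matrix $G$ such that $u_0=wG$ satisfies
\begin{equation}\label{claim}
\tfrac12u_0\in\cU_n(\mu,s),\qquad |\det G|^{1/n}\ge c/\mu(w),\qquad \tr S\le Cn\,\mu(u_0S)\ \text{ for all }S .
\end{equation}
For $s=\infty$ put $\tilde\mu=\mu$. Otherwise put $\tilde\mu(u)^s=\sup\sum_i\mu(uS_i)^s$, the supremum being over finite families with $\sum S_iS_i^T\le I$. This is a norm, and $\mu\le\tilde\mu\le C\mu$ by the lower estimate. Joining two families shows that $\tilde\mu(uP)^s+\tilde\mu(u(I-P))^s\le\tilde\mu(u)^s$ for orthogonal projections $P$.

Let $G$ maximise $|\det G|$ subject to $\tilde\mu(wG)\le1$. Comparison with $I/\tilde\mu(w)$ gives the second assertion of \eqref{claim}. Maximality gives $\det(I+\epsilon S)\le(1+\epsilon\tilde\mu(u_0S))^n$, hence $\tr S\le n\tilde\mu(u_0S)$ and the third assertion. The first is clear for $s=\infty$. For $s<\infty$ and $\rank P=k$, take $S=I-P$ to obtain
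\[
\tilde\mu(u_0P)^s\le1-(1-k/n)^s\le sk/n .
\]
Since $s^{1/s}\le2$, the claim follows.

Apply it to an isomorphism $w$ onto $E$. By the Hahn--Banach theorem, the functional $u_0S\mapsto n^{-1}\tr S$ extends to some $f_0\in\cL(\ell_2^n,X^*)$ with $\mu^*(f_0)\le C$. Then $f_0^*u_0=I/n$, so $f_0$ is injective. The claim, applied to $\mu^*$ and $f_0$, gives a matrix $G'$. Take $u=u_0/2$ and $f=f_0G'/2$.
\end{proof}

\section{A uniformly convex ambient tensor Banach space}\label{s3}

\subsection{An interchange of limits for arrays of matrices}\label{s31}

Fix positive integers $n_\nu$ and a free ultrafilter in the index $\nu\in\N$. A \emph{family} is a sequence $x=(x^\nu)$ of $n_\nu\times n_\nu$ matrices, or of block matrices with a fixed number of such blocks. In both cases we write $\Tr=n_\nu^{-1}\tr$ and
\[
\|x\|_s=\lim_\nu(\Tr|x^\nu|^s)^{1/s},\qquad \|x\|_\infty=\sup_\nu\|x^\nu\|,\qquad \langle x,y\rangle=\lim_\nu\Tr\big((x^\nu)^Ty^\nu\big).
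\]
Matrix operations are performed for each $\nu$, so H\"older's inequality holds.

An \emph{array} $(A_{ji})_{j,i\in\N}$ consists of families of $n_\nu\times n_\nu$ matrices. It is \emph{separated} if it has the form $H_{ji}=\sum_{l=1}^h\Phi_{jl}\Psi_{li}$, with $h$ finite and the norms $\|\Phi_{jl}\|_\infty$, $\|\Psi_{li}\|_\infty$ uniformly bounded. Limits in $i$ and $j$ are taken along a further fixed free ultrafilter.

Let $0\le\gamma<1/2$ and $2<\rho\le3$. We consider arrays such that, for all $m$ and all choices of indices, with repetitions allowed,
\begin{equation}\label{H}
\|A_{ji}\|_\rho\le C,\qquad \big\|(A_{j_ki_l})_{k,l\le m}\big\|_1\le Cm^{1+\gamma}.
\end{equation}
The next proof uses a logarithmic determinant in the way familiar from on-line ridge regression \cite{AW}.

\begin{lemma}\label{sep}
Assume \eqref{H} and put $N=1+5/(1/2-\gamma)$. For every $R\ge1$ there is a separated array $H$ with $\|H_{ji}\|_\infty\le4R^N$ and
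\[
\lim_j\|A_{ji}-H_{ji}\|_2\le CR^{1-\rho/2}\qquad\text{for every }i,
\]
where $C$ does not depend on $R$.
\end{lemma}

\begin{proof}
Let $\hat A_{ji}$ arise from $A_{ji}$ by deleting the singular values larger than $R$. Then $\|\hat A_{ji}\|_\infty\le R$ and $\|A_{ji}-\hat A_{ji}\|_2^2\le CR^{2-\rho}$. Put $\lambda=R^8$ and $m=\lceil R^{N-1}\rceil$.

\emph{Step 1: sampling the rows.} Fix any $i_1,\dots,i_m$. Let $\hat A_j=[\hat A_{ji_1},\dots,\hat A_{ji_m}]$ and $G_j=\hat A_j^T\hat A_j$, so that $\|G_j\|_2\le mR^2$. Let $G$ be the weak limit of $G_j$ in the Hilbert space generated by $\langle\cdot,\cdot\rangle$. Choose $j_1,\dots,j_m$ successively so that $|\langle G_{j_k}-G,I\rangle|\le1$, and $|\langle G_{j_k}-G,G_{j_l}-G\rangle|\le1$ for $k\ne l$. Then $\Gamma=m^{-1}\sum_kG_{j_k}$ satisfies
\begin{equation}\label{sample}
|\langle\Gamma-G,I\rangle|\le1,\qquad \|\Gamma-G\|_2^2\le5mR^4 .
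\end{equation}
We have $\Gamma=W^TW/m$ with $W=(\hat A_{j_ki_l})_{k,l}$. By \eqref{H}, $W=W_1+W_2$ with $\|W_1\|_1\le Cm^{1+\gamma}$ and $\|W_2\|_2^2\le Cm^2R^{2-\rho}$. The singular values satisfy $\sigma_{2k-1}(W)\le\sigma_k(W_1)+\sigma_k(W_2)$, and $\log(1+(x+y)^2)\le\sqrt2\,x+2y^2$ for $x,y\ge0$. Hence
\begin{equation}\label{logdet}
\lim_\nu\lambda\Tr\log(I+\Gamma/\lambda)\le C\big(\sqrt\lambda\,m^{1/2+\gamma}+mR^{2-\rho}\big)\le CmR^{2-\rho}.
\end{equation}
The last step uses $\sqrt\lambda\,m^{\gamma-1/2}\le R^{-1}\le R^{2-\rho}$.

\emph{Step 2: elimination.} Block Gaussian elimination gives a block upper triangular $b$, with identity blocks on the diagonal, such that
\[
b^T(\lambda I+\Gamma)b=\lambda I+\Delta
\]
with $\Delta$ block diagonal. The diagonal blocks on the right are Schur complements. They lie between $\lambda I$ and the diagonal blocks of $\lambda I+\Gamma$, so $0\le\Delta\le R^2I\le\lambda I$. It follows that $\|b\|_\infty\le\sqrt2$. Taking traces, and using $\det b=1$, we get
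\[
\lambda\Tr|b-I|^2+\Tr(b^T\Gamma b)=\Tr\Delta\le2\lambda\Tr\log(I+\Delta/\lambda)=2\lambda\Tr\log(I+\Gamma/\lambda).
\]
Thus $\langle\Gamma,bb^T\rangle\le CmR^{2-\rho}$ by \eqref{logdet}. Since $\Tr\Delta\le mR^2$, we also get $\|bb^T-I\|_2\le3\|b-I\|_2\le3R\sqrt{m/\lambda}$. Together with \eqref{sample} this yields
\[
\lim_j\|\hat A_jb\|_2^2=\langle G,bb^T\rangle\le\langle\Gamma,bb^T\rangle+1+7mR^3/\sqrt\lambda\le m\eta^2 ,
\]
where $\eta=CR^{1-\rho/2}$ does not depend on $i_1,\dots,i_m$.

\emph{Step 3: choosing the columns.} Say that $i$ is \emph{captured} by a possibly empty list $i_1,\dots,i_h$ if there are families $\Psi_l$ with $\|\Psi_l\|_\infty\le\sqrt2$ and
\[
\lim_j\Big\|\hat A_{ji}-\sum_{l\le h}\hat A_{ji_l}\Psi_l\Big\|_2\le\eta .
\]
In Step 2, one of the $m$ block columns of $\hat A_jb$ has limiting norm at most $\eta$. So in every list of length $m$ some index is captured by its predecessors. Start with the empty list and append uncaptured indices for as long as possible. The process stops at a list of length $h<m$ which captures every $i$. Take $H_{ji}=\sum_{l\le h}\hat A_{ji_l}\Psi_{li}$, where $\Psi_{li}$ are the families that capture $i$.
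\end{proof}

For a bounded scalar array write $\Lambda_+=\lim_i\lim_j$ and $\Lambda_-=\lim_j\lim_i$. We call it \emph{stable} if the two values agree. By weak compactness, the pairing of bounded sequences in a reflexive space and in its dual is stable.

\begin{proposition}\label{stable}
There is $\rho_0\in(2,\rho)$, depending only on $\gamma$ and $\rho$, with the following property. Let $A$ satisfy \eqref{H} and let $\sup_{j,i}\|B_{ji}\|_{\rho_0'}<\infty$. If $\langle A_{ji},H_{ji}\rangle$ and $\langle B_{ji},H_{ji}\rangle$ are stable for every separated array $H$, then $\langle A_{ji},B_{ji}\rangle$ is stable.
\end{proposition}

\begin{proof}
We have $\langle\Phi_j\Psi_i,\Phi_j'\Psi_i'\rangle=\langle\Phi_j'^T\Phi_j,\Psi_i'\Psi_i^T\rangle$, which is a pairing in a Hilbert space. So $\|H_{ji}\|_2^2$ is stable for separated $H$. Expanding the square, we see that
\[
\Lambda_-\|A_{ji}-H_{ji}\|_2^2-\Lambda_+\|A_{ji}-H_{ji}\|_2^2
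\]
has the same value for all separated $H$. By Lemma~\ref{sep} the second term can be made arbitrarily small, so this value is nonnegative. The same lemma, applied to the transposed array, shows that it is nonpositive. Hence it vanishes, and the array $H$ of Lemma~\ref{sep} satisfies
\[
\Lambda_\pm\|A_{ji}-H_{ji}\|_2\le CR^{1-\rho/2}\quad\text{for both signs},\qquad \|A_{ji}-H_{ji}\|_\rho\le CR^N .
\]
Choose $\vartheta\in(0,1)$ with $(1-\vartheta)(1-\rho/2)+\vartheta N<0$, and put $1/\rho_0=(1-\vartheta)/2+\vartheta/\rho$. By H\"older's inequality, $\Lambda_\pm\|A_{ji}-H_{ji}\|_{\rho_0}\to0$ as $R\to\infty$. Hence $\Lambda_\pm\langle A_{ji}-H_{ji},B_{ji}\rangle\to0$. Since $\langle H_{ji},B_{ji}\rangle$ is stable, the result follows.
\end{proof}

\subsection{The norm and its unit ball}

Until Theorem~\ref{two} is proved, $X$ is superreflexive, of type $p$ and cotype $q$, with $\gamma=1/p-1/q<1/2$, and $Y$ is uniformly convex.

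Choose $\rho\in(2,3]$ with $\gamma\rho<1$, let $\rho_0$ be given by Proposition~\ref{stable}, and choose $r\in(\rho_0',2)$. Then $1/r'>\gamma$, so we can fix $\beta$ with
\begin{equation}\label{beta}
0<1/p-1/r'<\beta<1/q .
\end{equation}
We equip $X$ with the Gaussian structure $\ell$, and $Y$ with the structure $\mu$ of Lemma~\ref{interp}. Then $\ell,\ell^*,\mu,\mu^*$ have lower estimates with exponents $q,p',\infty,r'$, respectively.

Write $u\bullet v=\sum_{l\le n}ue_l\otimes ve_l$. For $k\ge0$ and $n=2^k$ define the symmetric sets
\begin{align*}
K_k&=\{n^\beta\,u\bullet v:\ u\in\cU_n(\ell,q),\ v\in\cU_n(\mu,\infty)\}\subset X\otimes_aY,\\
L_k&=\{n^{1-\beta}f\bullet g:\ f\in\cU_n(\ell^*,p'),\ g\in\cU_n(\mu^*,r')\}\subset X^*\otimes_aY^* .
\end{align*}
For $t\in X\otimes_aY$ and a bounded bilinear form $\varphi$ on $X\times Y$, put
\[
a_k(t)=\sup_{\psi\in L_k}\langle t,\psi\rangle,\qquad b_k(\varphi)=\sup_{s\in K_k}\langle s,\varphi\rangle,\qquad
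\|t\|_Z=\Big(\sum_{k\ge0}a_k(t)^2\Big)^{1/2}.
\]

\begin{lemma}\label{decay}
There is $\zeta>0$ such that $|\langle t,\varphi\rangle|\le C2^{-\zeta|k-l|}$ for $t\in K_k$ and $\varphi\in L_l$. In particular, $\|\cdot\|_Z$ is an admissible norm.
\end{lemma}

\begin{proof}
Let $n=2^k$ and $n'=2^l$, and let $u,v,f,g$ be as in the definitions of $K_k$ and $L_l$. Apply \eqref{S1} after composing with the projections onto the first $h$ left and right singular vectors. This gives
\begin{equation}\label{sing}
h\,\sigma_h(f^*u)\le(h/n)^{1/q}(h/n')^{1/p'},\qquad h\,\sigma_h(g^*v)\le(h/n')^{1/r'} .
\end{equation}
We have $\langle u\bullet v,f\bullet g\rangle=\tr((f^*u)^Tg^*v)$ and $1/q+1/p'+1/r'>1$. With $m=\min(n,n')$, von Neumann's trace inequality therefore gives
\[
|\langle u\bullet v,f\bullet g\rangle|\le\sum_{h\le m}\sigma_h(f^*u)\sigma_h(g^*v)\le\frac Cm\Big(\frac mn\Big)^{1/q}\Big(\frac m{n'}\Big)^{1/p'+1/r'} .
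\]
After multiplication by $n^\beta n'^{1-\beta}$, the bound is $C(n/n')^{\beta-1/p+1/r'}$ if $n\le n'$, and $C(n'/n)^{1/q-\beta}$ otherwise. Both exponents are positive by \eqref{beta}.

The set $K_0$ consists of the elementary tensors with factors in the unit balls, so $\|x\otimes y\|_Z\le C\|x\|\|y\|$. Finally, $a_0$ is the injective norm.
\end{proof}

The next lemma is an inequality of Weyl type. Its proof is modelled on the determinant estimates for eigenvalues in \cite{P89}.

\begin{lemma}\label{weyl}
For $t\in X\otimes_aY$ and every bounded bilinear form $\varphi$,
\[
|\langle t,\varphi\rangle|\le C\sum_{k\ge0}a_k(t)\,b_k(\varphi).
\]
\end{lemma}

\begin{proof}
Regard $\varphi$ and $t$ as operators $X\to Y^*$ and $Y^*\to X$. Then $t\varphi$ has finite rank and trace $\langle t,\varphi\rangle$.

Let $E\subset X$ be an invariant subspace of dimension $n=2^k$ on which $t\varphi$ is invertible, and let $F=\varphi(E)\subset Y^*$. Lemma~\ref{lewis}, applied to $E$ and $\ell$, gives $u$ with range $E$, and $f$. Applied to $F$ and $\mu^*$, it gives $g$ with range $F$, and $v\in\cU_n(\mu,\infty)$; here we use that $Y$ is reflexive. Write $\varphi u=gS$ and $tg=uS'$, so that $\det(S'S)=\det(t\varphi|_E)$. For an orthogonal matrix $O$,
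\[
\langle(uO)\bullet v,\varphi\rangle=\tr(v^*g\,SO),\qquad \langle t,f\bullet(gO)\rangle=\tr(f^*u\,S'O).
\]
Every $n\times n$ matrix $W$ satisfies $\max_O\tr(WO)\ge n|\det W|^{1/n}$. Hence $b_k(\varphi)\ge cn^\beta|\det S|^{1/n}$ and $a_k(t)\ge cn^{1-\beta}|\det S'|^{1/n}$, and so
\begin{equation}\label{det}
n\,|\det(t\varphi|_E)|^{1/n}\le C\,a_k(t)\,b_k(\varphi).
\end{equation}

List the nonzero eigenvalues $\lambda_1,\lambda_2,\dots$ of $t\varphi$ with algebraic multiplicity, by decreasing modulus, and with conjugate pairs adjacent. Every sublist closed under conjugation is the spectrum of $t\varphi$ on a real invariant subspace. For $n=2^k\ge2$, take the first $n$ eigenvalues. If this splits a conjugate pair, one of the first $n-1$ is real, and we replace it by $\lambda_{n+1}$. In either case \eqref{det} gives $2^k|\lambda_{2^k}|\le Ca_k(t)b_k(\varphi)$. To bound $|\lambda_1|$, use \eqref{det} with $n=1$ if $\lambda_1$ is real, and with $n=2$ if it is not. The lemma follows from $|\langle t,\varphi\rangle|\le\sum_i|\lambda_i|\le\sum_k2^k|\lambda_{2^k}|$.
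\end{proof}

Let $Z$ be the completion of $X\otimes_aY$ under $\|\cdot\|_Z$. Consider the operators
\[
Q:\Big(\bigoplus_k\ell_1(K_k)\Big)_2\longrightarrow Z,\qquad J:Z\longrightarrow\Big(\bigoplus_l\ell_\infty(L_l)\Big)_2 ,
\]
where $Q$ sends the unit vector indexed by $t\in K_k$ to $t$, and $J$ is given by the pairing. The map $J$ is an isometry. By Lemma~\ref{decay} and Young's inequality, $Q$ is bounded. For $\varphi\in Z^*$ we have $\|Q^*\varphi\|^2=\sum_kb_k(\varphi)^2$, so Lemma~\ref{weyl} gives $\|\varphi\|\le C\|Q^*\varphi\|$. Hence $Q$ is surjective.

\subsection{The completion is superreflexive}

Let $K$ and $L$ be the disjoint unions of the sets $K_k$ and $L_k$; we call $k$ the \emph{level}. Define $T:\ell_1(K)\to\ell_\infty(L)$ by the kernel which equals $\langle t,\varphi\rangle$ if $t$ and $\varphi$ have the same level, and $0$ otherwise.

\begin{lemma}\label{swc}
The operator $T$ is super weakly compact.
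\end{lemma}

\begin{proof}
By Proposition~\ref{facts}(e), it suffices to treat the symmetric set of columns of the kernel. An ultrapower of $\ell_\infty(L)$ embeds isometrically in $\ell_\infty(L^{\N})$, by evaluation along sequences. So, by Proposition~\ref{facts}(d), we must show the following. If $t_i=(t_i^\nu)_\nu\in K^\N$ and $\varphi_j=(\varphi_j^\nu)_\nu\in L^\N$, and if both iterated limits of $M_{ji}=\lim_\nu T(t_i^\nu,\varphi_j^\nu)$ exist in the ordinary sense, then they agree.

The levels of $t_i$ and $\varphi_j$ are elements of the ultrapower of $\N$. After passing to subsequences, the levels of the $t_i$ are all equal or pairwise distinct, and likewise for the $\varphi_j$. Both iterated limits vanish unless all $t_i$ and all $\varphi_j$ share one level. Changing each sequence on a negligible set of indices, we may thus assume that $t_i^\nu\in K_{k_\nu}$ and $\varphi_j^\nu\in L_{k_\nu}$.

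Put $n_\nu=2^{k_\nu}$, and omit the index $\nu$. Write $t_i=n^\beta u_i\bullet v_i$ and $\varphi_j=n^{1-\beta}f_j\bullet g_j$. In the notation of Sect.~\ref{s31},
\[
M_{ji}=\langle A_{ji},B_{ji}\rangle,\qquad A_{ji}=nf_j^*u_i,\qquad B_{ji}=ng_j^*v_i .
\]
We check the hypotheses of Proposition~\ref{stable}. By \eqref{sing}, $\sigma_h(A_{ji})\le(n/h)^\gamma$ and $\sigma_h(B_{ji})\le(n/h)^{1/r}$. Since $\gamma\rho<1$ and $\rho_0'<r$, the norms $\|A_{ji}\|_\rho$ and $\|B_{ji}\|_{\rho_0'}$ are uniformly bounded. By \eqref{S1} and the upper estimates for $\ell^*$ and $\ell$,
\[
\big\|(A_{j_ki_l})_{k,l\le m}\big\|_1\le\lim_\nu\ell^*([f_{j_1},\dots,f_{j_m}])\,\ell([u_{i_1},\dots,u_{i_m}])\le Cm^{1/q'+1/p}=Cm^{1+\gamma}.
\]
Finally,
\[
\langle A_{ji},\Phi_j\Psi_i\rangle=\lim_\nu\tr\big((f_j\Phi_j)^*(u_i\Psi_i^T)\big).
\]
This pairs a bounded sequence in the ultraproduct of the spaces $(\cL(\ell_2^{n_\nu},X),\ell)$ with a bounded sequence in its dual. That ultraproduct is reflexive, because $L^2(X)$ is superreflexive. Hence the pairing is stable. The same holds for $B$, by Lemma~\ref{interp}. Thus $M_{ji}$ is stable.
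\end{proof}

\begin{theorem}\label{two}
The tensor Banach space $Z$ is superreflexive.
\end{theorem}

\begin{proof}
The operator $JQ$ is a matrix of operators $T_{lk}:\ell_1(K_k)\to\ell_\infty(L_l)$. For $h\in\mathbb Z$ let $D_h$ be its diagonal $l=k+h$. By Lemma~\ref{decay}, $JQ=\sum_hD_h$ in operator norm.

Let $h\ge0$. Extension by zero maps each set $\cU_n(\cdot,s)$ into $2^{h/s}\cU_{2^hn}(\cdot,s)$. Therefore $K_k\subset2^hK_{k+h}$ and $L_l\subset2^hL_{l+h}$. By moving to the larger of the two levels, we can write $T_{lk}=2^{|k-l|}S'TS$ with contractions $S,S'$ depending on $k$ and $l$. Thus every $D_h$ factors through $\mathrm{id}\otimes T$.

By Lemma~\ref{swc} and Proposition~\ref{facts}(f), each $D_h$ is super weakly compact, and hence so is $JQ$. An ultrapower of $Q$ is surjective and an ultrapower of $J$ is an isometry. So the unit ball of every ultrapower of $Z$ is weakly compact.
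\end{proof}

\begin{proof}[Proof of Theorem~\ref{pos}]
We may assume that the exceptional factor, if there is one, is $V_d$. Put $Z_d=V_d$. Given a superreflexive space $Z_{\alpha+1}$, renorm it to be uniformly convex, and let $Z_\alpha$ be the space of Theorem~\ref{two} for $X=V_\alpha$ and $Y=Z_{\alpha+1}$. By induction, $Z_1$ is superreflexive. Moreover, elementary tensors $\bigotimes v_\alpha$ and elementary functionals $\bigotimes f_\alpha$ have norms at most $C\prod\|v_\alpha\|$ in $Z_1$ and $C\prod\|f_\alpha\|$ in $Z_1^*$. So $Z_1$ induces an admissible norm on $\mathbf V_D$. Admissibility is preserved under equivalent renorming, and Proposition~\ref{facts}(a) finishes the proof.
\end{proof}

\section{A factor space with no ambient space of finite cotype}\label{s4}

We turn to Theorem~\ref{neg}. By decreasing $q$ we may assume that $1/p-1/q=1/2$. Then $1<p<2<q<\infty$. Let $\delta$ run through a sequence of positive numbers tending to $0$, all so small that the exponents defined by
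\[
1/p_1=1/p-\delta,\qquad 1/q_1=1/q+\delta
\]
satisfy $p_1<2<q_1$. Put $\sigma=1/p_1-1/2\in(0,1/2)$, so that $1/q_1-\sigma=2\delta$. Constants $C_\delta,c_\delta$ depend on $\delta$ but not on any dimension.

\subsection{A twisted sum attached to a matrix}

Call a matrix $G\in\R^{n\times N}$ \emph{thin} if, for every $s\ge1$, each submatrix with at most $s$ rows and $s$ columns has operator norm at most $\sqrt s$. To such a matrix we attach a twisted sum in the sense of \cite{ELP,KP}.

\begin{lemma}\label{twist}
For every thin matrix $G$ there is a norm on $\R^n\times\R^N$ such that
\begin{enumerate}
\item[(a)] $\|y\|_\infty\le\|(y,x)\|_G$ and $\|(Ge_i,e_i)\|_G\le2n^{2\delta}$;
\item[(b)] $c_\delta\|y\|_{q_1}\le\|(y,0)\|_G\le\|y\|_{q_1}$;
\item[(c)] $n^{2\delta}\|x\|_{p_1}\le\inf_y\|(y,x)\|_G\le C_\delta n^{2\delta}\|x\|_{p_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa_s(y)=s^{-1}\max_{|S|\le s}\sum_{j\in S}|y_j|$. This norm is at most $\min(\|y\|_\infty,\|y\|_1/s)$. Separating the $s$ largest coordinates, we can write $y=\lambda+\omega$ with $\|\lambda\|_1\le s\kappa_s(y)$ and $\|\omega\|_\infty\le\kappa_s(y)$.

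If $x$ has at most $s$ nonzero coordinates, thinness gives $\kappa_s(Gx)\le\|x\|_2$. As in \cite{CRT}, we split a general $x$ into blocks $x_0,x_1,\dots$ of $s$ coordinates, by decreasing modulus. Then $\|x_l\|_2\le s^{-1/2}\|x_{l-1}\|_1$ for $l\ge1$, and hence
\begin{equation}\label{shell}
\kappa_s(Gx)\le\|x\|_2+s^{-1/2}\|x\|_1 .
\end{equation}
Define
\begin{align*}
\nu(y,x)&=\sup_{k\ge0}2^{k\sigma}\inf_{w\in\R^N}\big\{\|x-w\|_2+2^{-k/2}\|w\|_1+\kappa_{2^k}(y-Gw)\big\},\\
\|(y,x)\|_G&=n^{2\delta}\|x\|_{p_1}+\inf_{z\in\R^n}\big\{\|z\|_{q_1}+n^{2\delta}\nu(y-z,x)\big\}.
\end{align*}
The choice $w=x$ gives $\nu(y,x)\le\|x\|_1+\|y-Gx\|_1$. The entries of $G$ have modulus at most $1$, so the term $k=0$ gives $\|y\|_\infty\le\nu(y,x)$. Thus $\|\cdot\|_G$ is a norm and (a) holds.

By \eqref{shell}, $\kappa_{2^k}(y)\le2^{-k\sigma}\nu(y,0)$. This bounds the $2^k$-th largest coordinate of $y$, so
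\[
\|y\|_{q_1}\le\Big(\sum_{2^k\le n}2^{k(1-\sigma q_1)}\Big)^{1/q_1}\nu(y,0)\le C_\delta n^{2\delta}\nu(y,0).
\]
This proves (b).

For (c), let $\|x\|_{p_1}\le1$. Order its coordinates by decreasing modulus, and let $x_l$ be the part in positions $2^l,\dots,2^{l+1}-1$. Then $\|x_l\|_2\le2^{-l\sigma}$ and $\|x_l\|_1\le2^{l(1/2-\sigma)}$. Since $\kappa_{2^l}(Gx_l)\le2^{-l\sigma}$, we have $Gx_l=\lambda_l+\omega_l$ with $\|\lambda_l\|_1\le2^{l(1-\sigma)}$ and $\|\omega_l\|_\infty\le2^{-l\sigma}$. Put $y=\sum_l\omega_l$. For a given $k$ take $w=\sum_{l\le k}x_l$. Then
\[
x-w=\sum_{l>k}x_l,\qquad y-Gw=\sum_{l>k}\omega_l-\sum_{l\le k}\lambda_l .
\]
Summing geometric series, each of the three terms in the definition of $\nu$ is at most $C_\delta2^{-k\sigma}$. Hence $\nu(y,x)\le C_\delta$, which proves (c).
\end{proof}

\subsection{The space $V$}

To reach the endpoint $1/p-1/q=1/2$ we need geometric constants that do not depend on $\delta$. They come from a familiar rescaling of extensions.

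\begin{lemma}\label{rescale}
Let $Q:X\to W$ be a bounded surjection of Banach spaces, and let $Y$ be its kernel, endowed with any equivalent norm. For all $m\in\N$ and $\epsilon>0$ there is an equivalent norm on $X$ in which every subspace of dimension at most $m$ is $(1+\epsilon)$-isomorphic to a subspace of $Y\oplus_2W$.
\end{lemma}

\begin{proof}
Extend the norm of $Y$ to an equivalent norm $\|\cdot\|$ on $X$, and put $\|z\|_t^2=\|z\|^2+t^2\|Qz\|^2$. Let $\dim E\le m$. Lifting an Auerbach basis of $Q(E)$ gives a linear right inverse $S:Q(E)\to X$ of $Q$ with $\|S\|\le Cm$, where $C$ does not depend on $E$. For $z\in E$, the norm of $(z-SQz,tQz)\in Y\oplus_2W$ differs from $\|z\|_t$ by at most $Cm\|z\|_t/t$. Take $t$ large.
\end{proof}

\begin{proposition}\label{V}
There is a separable, uniformly convex and uniformly smooth space $V$ of type $p$ and cotype $q$ with the following property. For every $\delta$ and every thin $G\in\mathbb Q^{n\times N}$ there are a linear map $\iota:\R^n\to V$ and functionals $\xi_j^*\in V^*$ with
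\[
\xi_j^*(\iota y)=y_j,\qquad \|\xi_j^*\|\le C_\delta,\qquad \|\iota e_j\|\le C_\delta,\qquad \|\iota Ge_i\|\le C_\delta n^{2\delta}.
\]
\end{proposition}

\begin{proof}
Let $X_\delta$ be the $\ell_2$-sum of the spaces of Lemma~\ref{twist} over all rational thin matrices. The maps $(y,x)\mapsto n^{2\delta}x$ define a surjection of $X_\delta$ onto an $\ell_2$-sum of spaces $\ell_{p_1}^N$. Its kernel is isomorphic to an $\ell_2$-sum of spaces $\ell_{q_1}^n$.

Any $\ell_2$-sum of spaces of these two kinds has type $p_1$ and cotype $q_1$, with constants depending only on $p$ and $q$. By Clarkson's inequalities it also satisfies the inequality of Proposition~\ref{facts}(b), with a constant less than $4$ depending only on $p$ and $q$. By Lemma~\ref{rescale}, there are therefore $c_0<4$ and $C_0\ge1$, independent of $\delta$ and $m$, such that $X_\delta$ has an equivalent norm with two properties. It satisfies that inequality with constant $c_0$, and it satisfies the type $p_1$ and cotype $q_1$ inequalities for at most $m$ vectors with constant $C_0$. We use this norm, for an $m$ with $m^\delta\ge2C_0$.

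Grouping the vectors and using Minkowski's inequality shows that these two inequalities hold for at most $m^k$ vectors with constant $C_0^k$. Let $z_1,z_2,\dots$ be finitely many vectors of decreasing norm, and let $I_k=\{i:m^k\le i<m^{k+1}\}$. Then
\[
\Big(\sum_{i\in I_k}\|z_i\|^{p_1}\Big)^{1/p_1}\le m^{-k\delta}\Big(\sum_i\|z_i\|^p\Big)^{1/p},\qquad
\Big(\sum_{i\in I_k}\|z_i\|^{q}\Big)^{1/q}\le m^{-k\delta}\Big(\sum_{i<m^{k+1}}\|z_i\|^{q_1}\Big)^{1/q_1}.
\]
Since $\sum_{k\ge0}C_0^{k+1}m^{-k\delta}\le2C_0$, the space $X_\delta$ has type $p$ and cotype $q$ with constant $2C_0$.

The $\ell_2$-sum $X$ of the spaces $X_\delta$ thus has type $p$ and cotype $q$, and it is superreflexive by Proposition~\ref{facts}(b). Let $V$ be the quotient of $X$ by the closed subspace on which all $y$-components vanish. It is superreflexive and has type $p$, and it has cotype $q$ by Proposition~\ref{facts}(c). Renorm it by Proposition~\ref{facts}(a).

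Let $\iota y$ be the class of $(y,0)$ in the summand indexed by $\delta$ and $G$, and let $\xi_j^*$ be the coordinate $y_j$ of that summand. As $\iota Ge_i$ is also the class of $(Ge_i,e_i)$, the estimates follow from Lemma~\ref{twist}.
\end{proof}

\subsection{Diagonal tensors have small projective norm}

We write $\|\cdot\|_\wedge$ for the projective norm on $V\otimes_aV$.

\begin{lemma}\label{diag}
For every $\delta$, every $n\ge2$ and every nonempty $\mathcal S\subset\{-1,1\}^n$ there are $\xi_1,\dots,\xi_n\in V$, with biorthogonal functionals of norm at most $C_\delta$, such that
\[
\Big\|\sum_{j=1}^n\chi_j\,\xi_j\otimes\xi_j\Big\|_\wedge\le C_\delta\,n^{4\delta}\log(n|\mathcal S|)\qquad\text{for all }\chi\in\mathcal S .
\]
\end{lemma}

\begin{proof}
Put $M=16n^4|\mathcal S|^2$ and $N=M|\mathcal S|$. Choose independent uniform vectors $a_{\chi,l}\in\{-1,1\}^n$ for $\chi\in\mathcal S$ and $l\le M$. Let $A_1$ be the matrix with columns $a_{\chi,l}$, and $A_2$ the matrix whose columns are the coordinatewise products $\chi a_{\chi,l}$. Each of them, taken separately, is an $n\times N$ matrix of independent signs.

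For such a matrix $A$ and unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(|\langle Ax,y\rangle|>t)\le2e^{-t^2/2}$. There are at most $N^{2s}$ submatrices with at most $s$ rows and $s$ columns, and the corresponding spheres have $1/4$-nets of at most $9^s$ points. So the probability that one of these submatrices has norm greater than $2t$ is at most $2(9N)^{2s}e^{-t^2/2}$. Take $t^2=6s\log(9N)$ and sum over $s$; the total is less than $1/4$. Hence there is an integer $\Lambda\le C\sqrt{\log N}$ such that $G=[A_1,A_2]/\Lambda$ is thin with probability greater than $1/2$.

On the other hand,
\[
\frac1M\sum_{l\le M}a_{\chi,l}\otimes\chi a_{\chi,l}=\sum_j\chi_j\,e_j\otimes e_j+\sum_{j\ne j'}c^\chi_{jj'}\,e_j\otimes e_{j'},\qquad \E|c^\chi_{jj'}|\le M^{-1/2}.
\]
By Markov's inequality, $\sum_\chi\sum_{j\ne j'}|c^\chi_{jj'}|\le1$ with probability at least $3/4$. Fix an outcome in both events, take $\iota$ from Proposition~\ref{V}, and put $\xi_j=\iota e_j$. Applying $\iota\otimes\iota$ to the last identity bounds the required norm by $C_\delta(\Lambda^2n^{4\delta}+1)$.
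\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
Suppose that $Z$ has cotype $r<\infty$, with constant $C_1$. For every $m$, induction on $k$ gives
\[
\sum_{j\in\{1,\dots,m\}^k}\|z_j\|^r\le C_1^{kr}\,\E\Big\|\sum_j\varepsilon^{(1)}_{j_1}\cdots\varepsilon^{(k)}_{j_k}z_j\Big\|^r ,
\]
where all signs are independent. Fix $m\ge2$ with $C_1\le m^{1/(2r)}$, and fix $\delta$ with $4\delta<1/(2r)$.

Let $n=m^k$, and let $\mathcal S$ consist of the at most $2^{mk}$ sign patterns that occur on the right. Take $\xi_j$ from Lemma~\ref{diag} and put $z_j=B(\xi_j,\xi_j)$. Then $\|z_j\|$ is bounded below independently of $j$ and $k$. We obtain $n^{1/r}\le C\,k\,n^{1/(2r)+4\delta}$, with $C$ independent of $k$. This is false for large $k$.

For the last assertion, fix nonzero vectors in the remaining factors, let $B$ be the resulting tensor product map, and use Proposition~\ref{facts}(c).
\end{proof}

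\section{On the stability of the Dirac--Frenkel principle}\label{s5}

\subsection{Approximate minimisers of the residual}

Fix an admissible norm on $\mathbf V_D$. For $\mathbf v\ne0$ let $\mathbf Z^{(D)}(\mathbf v)$ be the tangent space at $\mathbf v$ to the manifold of tensors with the same Tucker rank \cite[Sect.~4]{FHN}. For $d=2$ it is $U_1\otimes_aV_2+V_1\otimes_aU_2$, where $U_1,U_2$ are the minimal subspaces of $\mathbf v$.

The Dirac--Frenkel velocity minimises $\|\mathbf F-\mathbf w\|_D$ over $\mathbf w\in\mathbf Z^{(D)}(\mathbf v)$, where $\mathbf F$ is the value of the vector field. Let $\omega(\epsilon)$ be the supremum of $\|\mathbf w_+-\mathbf w_-\|_D$ over all $\mathbf v\ne0$, all $\mathbf F$ at distance $1$ from $\mathbf Z^{(D)}(\mathbf v)$, and all $\mathbf w_\pm\in\mathbf Z^{(D)}(\mathbf v)$ with $\|\mathbf F-\mathbf w_\pm\|_D\le1+\epsilon$. The triangle inequality gives $\omega(\epsilon)\le2+2\epsilon$. We say that the minimisation is \emph{stable uniformly in the rank} if $\omega(\epsilon)\to0$ as $\epsilon\to0$.

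\begin{theorem}\label{DF}
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{pos}, the minimisation is stable uniformly in the rank for the norm constructed there.
\item[(b)] Let $d=2$ and $V_1=V_2=V$, the space of Sect.~\ref{s4}. Then $\omega(\epsilon)\ge2$ for every admissible norm and every $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The vectors $(\mathbf F-\mathbf w_\pm)/(1+\epsilon)$ lie in the unit ball, and their midpoint has norm at least $1/(1+\epsilon)$. The assertion follows from uniform convexity.

(b) Apply Lemma~\ref{diag} with $n=2^k$, with indices $j\in\{0,1\}^k$, and with $\mathcal S$ the set of Walsh functions. A \emph{pair of level} $l\in\{0,\dots,k\}$ consists of a set $I$ of indices, obtained by prescribing the last $k-l$ digits, and a word $\tau\in\{0,1\}^l$. Each level has $2^k$ pairs. Put
\[
\mathbf F_{I,\tau}=\sum_{j\in I}(-1)^{\tau_1j_1+\dots+\tau_lj_l}\,\xi_j\otimes\xi_j,\qquad
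\mathbf Z_I=U_I\otimes_aV+V\otimes_aU_I,\qquad U_I=\operatorname{span}\{\xi_j:j\notin I\}.
\]
For $l<k$, $\mathbf Z_I$ is the tangent space at $\sum_{j\notin I}\xi_j\otimes\xi_j$. Let $\phi(I,\tau)=\dist(\mathbf F_{I,\tau},\mathbf Z_I)$.

For $j\in I$ the functional $\xi_j^*\otimes\xi_j^*$ vanishes on $\mathbf Z_I$, so $\phi\ge c_\delta$ at every level. At level $k$ we have $\phi\le C_\delta k2^{4\delta k}$. Given $\eta>0$, choose $\delta$ small and then $k$ large. Then there is a level $l$ such that the mean of $\log\phi$ increases by at most $\eta/2$ from level $l$ to level $l+1$.

The pairs of these two levels are partitioned into groups of four. A group consists of $(I,\tau0)$ and $(I,\tau1)$ at level $l+1$, and of $(I_0,\tau)$ and $(I_1,\tau)$ at level $l$, where $I_0,I_1$ split $I$ according to the digit $j_{l+1}$. Their tensors are $\mathbf F_0\pm\mathbf F_1$ and $\mathbf F_0,\mathbf F_1$. Denote the corresponding distances by $\phi_\pm$ and $\phi_0,\phi_1$. We have
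\[
\mathbf Z_I\subset\mathbf Z_{I_0}\cap\mathbf Z_{I_1},\qquad \mathbf F_1\in\mathbf Z_{I_0},\qquad \mathbf F_0\in\mathbf Z_{I_1},
\]
so $\min(\phi_+,\phi_-)\ge\max(\phi_0,\phi_1)$. For some group, $\phi_+\phi_-\le e^\eta\phi_0\phi_1$. In this group any two of the four distances have ratio at most $e^\eta$.

Choose $\mathbf R_\pm\in\mathbf F_0\pm\mathbf F_1+\mathbf Z_I$ with $\|\mathbf R_\pm\|_D\le e^\eta\phi_\pm$. Then $\mathbf w_\pm=\mathbf F_0-\mathbf R_\pm$ lie in $\mathbf Z_{I_0}$, and $\|\mathbf F_0-\mathbf w_\pm\|_D\le e^{2\eta}\phi_0$. Since $\mathbf w_--\mathbf w_+\in2\mathbf F_1+\mathbf Z_{I_1}$, we also have $\|\mathbf w_+-\mathbf w_-\|_D\ge2\phi_1\ge2e^{-\eta}\phi_0$. Divide by $\phi_0$ and let $\eta\to0$.
\end{proof}

\begin{remark}
Part (b) applies to norms that satisfy the geometric assumptions of \cite[Sect.~5]{FHN}. Indeed, the set $\{x\otimes y:\|x\|,\|y\|\le1\}$ is weakly compact in the injective tensor square of $V$, by reflexivity and dominated convergence. By \cite{DFJP} it is bounded in a reflexive space that embeds continuously in the injective square. The norm of that space is admissible, and it can be made strictly convex and smooth \cite{Asp}. For this norm every Dirac--Frenkel minimisation has exactly one solution, and yet $\omega\ge2$.
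\end{remark}

\subsection{Concluding Remarks}

The threshold is sharp as a condition on the exponents. It is not necessary for an individual space: lattices such as $\ell_p\oplus\ell_q$ have uniformly convex tensor squares for all $1<p,q<\infty$. The proof of Theorem~\ref{pos} passes through ultraproducts and gives no explicit modulus of convexity. Theorem~\ref{DF} concerns the minimisation at a fixed time, and we make no claim about the existence of trajectories of the reduced equation.

\begin{thebibliography}{99}
\bibitem{Asp} E. Asplund, Averaged norms, \emph{Israel J. Math.} 5 (1967).
\bibitem{AW} K. S. Azoury, M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, \emph{Machine Learning} 43 (2001).
\bibitem{B1} B. Beauzamy, Op\'erateurs uniform\'ement convexifiants, \emph{Studia Math.} 57 (1976).
\bibitem{B2} B. Beauzamy, \emph{Espaces d'interpolation r\'eels: topologie et g\'eom\'etrie}, Lecture Notes in Math. 666, Springer, 1978.
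\bibitem{BNR} J. Bri\"et, A. Naor, O. Regev, Locally decodable codes and the failure of cotype for projective tensor products, arXiv:1208.0539.
\bibitem{CRT} E. Cand\`es, J. Romberg, T. Tao, Stable signal recovery from incomplete and inaccurate measurements, \emph{Comm. Pure Appl. Math.} 59 (2006).
\bibitem{DFJP} W. J. Davis, T. Figiel, W. B. Johnson, A. Pe{\l}czy\'nski, Factoring weakly compact operators, \emph{J. Funct. Anal.} 17 (1974).
\bibitem{Enflo} P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, \emph{Israel J. Math.} 13 (1972).
\bibitem{ELP} P. Enflo, J. Lindenstrauss, G. Pisier, On the ``three space problem'', \emph{Math. Scand.} 36 (1975).
\bibitem{FHN} A. Falc\'o, W. Hackbusch, A. Nouy, On the Dirac--Frenkel variational principle on tensor Banach spaces, \emph{Found. Comput. Math.} 19 (2019); arXiv:1610.09865.
\bibitem{FHN2} A. Falc\'o, W. Hackbusch, A. Nouy, Geometry of tree-based tensor formats in tensor Banach spaces, arXiv:2011.08466.
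\bibitem{Gro} A. Grothendieck, Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux, \emph{Amer. J. Math.} 74 (1952).
\bibitem{James} R. C. James, Uniformly non-square Banach spaces, \emph{Ann. of Math.} 80 (1964).
\bibitem{KLW} N. J. Kalton, E. Lorist, L. Weis, Euclidean structures and operator theory in Banach spaces, \emph{Mem. Amer. Math. Soc.} 288 (2023).
\bibitem{KP} N. J. Kalton, N. T. Peck, Twisted sums of sequence spaces and the three space problem, \emph{Trans. Amer. Math. Soc.} 255 (1979).
\bibitem{KRT} H. K\"onig, J. R. Retherford, N. Tomczak-Jaegermann, On the eigenvalues of $(p,2)$-summing operators and constants associated with normed spaces, \emph{J. Funct. Anal.} 37 (1980).
\bibitem{Lewis} D. R. Lewis, Ellipsoids defined by Banach ideal norms, \emph{Mathematika} 26 (1979).
\bibitem{MP} B. Maurey, G. Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, \emph{Studia Math.} 58 (1976).
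\bibitem{P82} G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, \emph{Ann. of Math.} 115 (1982).
\bibitem{P83} G. Pisier, Counterexamples to a conjecture of Grothendieck, \emph{Acta Math.} 151 (1983).
\bibitem{P89} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.
\bibitem{P10} G. Pisier, Complex interpolation between Hilbert, Banach and operator spaces, \emph{Mem. Amer. Math. Soc.} 208 (2010); arXiv:0802.0476.
\bibitem{RZ} A. Rueda Zoca, Superreflexive tensor product spaces, arXiv:2409.20220.
\bibitem{dlS} M. de la Salle, Towards strong Banach property (T) for $SL(3,\R)$, arXiv:1307.2475.
\bibitem{Tu} K. Tu, Convexification of super weakly compact sets and measure of super weak noncompactness, \emph{Proc. Amer. Math. Soc.} 149 (2021).
\bibitem{Lp} Failure of finite cotype in projective tensor products of $L_p$ spaces, preprint (2026), arXiv:2612.25963.
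\end{thebibliography}

\end{document}
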